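# A Variational Formula for Sparse Linear Systems with Applications to the Backbone Equations of Random CSPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Zhang proposed a partial differential equation (PDE) for the backbone of a random CSP of density $z$ in which a fraction $x$ of the variables is preassigned. It predicts the exponent of the satisfiability probability. We ask where the prediction is correct and what replaces it elsewhere.

For a Poisson sparse random matrix over any field, with any mixture of row lengths of finite mean, we determine the exponential rate of $\mathbb E\,a^{D}$, where $D$ is the number of rows minus the rank and $0<a<1$. The rate is the maximum of an explicit concave functional of a probability measure on $[0,1]$.

The formula and its method give, for $K\ge3$,
**(a)** the exponent for $K$-XORSAT at every $(x,z)$, with the fact that for $x>0$ the PDE is exact precisely when the conditioned backbone concentrates;
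**(b)** for $K$-SAT and $K$-XORSAT, the largest $z^*$ such that the PDE is exact for all $x$ and all $z\le z^*$ (about $2.623$ for 3-SAT); and
**(c)** an explicit mixed XORSAT model whose overlap, conditioned on satisfiability, has a limit law with a continuous part.

## 1 Introduction

A random $K$-SAT formula on $N$ variables has $m$ independent clauses, each made of $K$ independent uniform literals. A random $K$-XORSAT system has $m$ independent equations over $\mathbb F_2$, each setting a sum of $K$ independent uniform variables equal to a fair bit. Throughout, $K\ge3$.

Let $P(i,m)$ be the probability that there is a solution whose first $i$ variables equal $1$. For $i/N\to x\in[0,1)$ and $m/N\to z>0$, put
$$\underline I(x,z)=\liminf_{N\to\infty}-\tfrac1N\log P(i,m),$$
and write $I(x,z)$ when the limit exists. Raising $i$ or $m$ by one multiplies $P$ by a factor in $[\frac12,1]$, so $\underline I$ is well defined and Lipschitz.

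The *backbone* is the set of variables that take the same value in all such solutions. Liu and Zhang [14] derived a PDE for its density $v$; their variable is $u=v/2$. Both models can be treated together. Let $c=2^{-K}$ for $K$-SAT and $c=\frac12$ for $K$-XORSAT, and set
$$h=h_z(v)=\frac{czKv^{K-1}}{1-cv^K},\qquad x_z(v)=1-(1-v)(2e^{h}-1).$$
The solution of the PDE is $x_z(v)=x$, and the exponent attached to it is
$$\Phi(x,z;v)=-z\log(1-cv^K)+(1-v)h-(1-x)\log(2-e^{-h}).$$
Differentiation gives
$$\partial_v\Phi(x,z;v)=\frac{h_z'(v)}{2e^h-1}\,\bigl(x-x_z(v)\bigr).\tag{1.1}$$
The branches of the solution are therefore critical points of $\Phi(x,z;\cdot)$. Let $\Phi(x,z)=\max_{x\le v\le1}\Phi(x,z;v)$. We will see that $\underline I\ge\Phi$ always, so only a maximizing branch can be right. Say that the PDE is *exact* at $(x,z)$ if $I(x,z)=\Phi(x,z)$.

Where is it exact? One might expect it to hold until the solution folds, which for 3-SAT happens at a cusp near $(0.145,\,3.183)$ [14]. The answer depends instead on
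$$\rho_z(v)=z\,\frac{2cK(K-1)v^{K-2}(1-v)}{1-cv^K},\qquad z^*=\max\Bigl\{z:\max_{[0,1]}\rho_z\le1\Bigr\}.\tag{1.2}$$
For 3-SAT the PDE is exact for every $x$ when $z\le z^*\approx2.623$. It fails just above that density, near $x\approx0.219$, where its solution is still analytic.

## 2 Motivation for Replacing the Backbone by a Measure

The derivation in [14] uses two properties of the instance conditioned on satisfiability. The backbone density should be concentrated. A new constraint should cause a contradiction essentially only when all its variables are in the backbone.

Conditioning on an exponentially rare event can destroy both properties. It can hold the instance at a point where one more preassigned variable freezes linearly many others. No single number $v$ then describes the backbone.

We therefore use *soft* preassignments with graded strengths. Each strength has its own backbone density, and together these densities form a probability measure. For linear systems this measure solves the problem exactly. For $K$-SAT it detects the first failure of the PDE.

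## 3 Contributions of this paper

1. **A variational formula for the rank.** Theorem 4.1 gives all negative exponential moments of the rank deficiency at the exponential scale.
2. **The meaning of the maximizer.** Over $\mathbb F_2$, the maximizing measure is the limiting overlap law when all large row lengths occur (Theorem 6.3). It can have a continuous part (Corollary 6.4).
3. **The backbone equations.** Theorem 7.2 solves $K$-XORSAT in the whole $(x,z)$ plane. Theorem 7.3 identifies $z^*$ in both models.

For $K$-SAT we do not determine the exponent where the PDE fails. No concentration result from [14] is used.

### Organization of the rest of the paper

- Pertaining to the rank: Section 4 reviews earlier work and states the formula. Lemmas 5.1–5.3 $\Rightarrow$ Theorem 4.1.
- Pertaining to the maximizer: Lemmas 6.1 and 6.2 $\Rightarrow$ Theorem 6.3 $\Rightarrow$ Corollary 6.4.
- Pertaining to the applications: Lemma 7.1 $\Rightarrow$ Theorem 7.2. Lemma 7.1 and Appendices A and B $\Rightarrow$ Theorem 7.3.

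## 4 Rank of Sparse Random Matrices

### 4.1 Introduction

The XORSAT threshold was found in [11, 17]. The typical rank of a sparse random matrix is known over every field [3, 8]. Those papers combine the Aizenman–Sims–Starr scheme [1] with random pinning of coordinates, and we adapt both ideas. For rows of length two over $\mathbb F_2$, the moments studied here are random-cluster partition functions, whose rate was found in [4]. Rivoire [19] developed a nonrigorous cavity method for large deviations in diluted models.

The Mézard–Parisi formula for typical diluted instances has recently been proved; see [15]. It is an optimization over hierarchies of random fields. Our formula concerns exponentially rare instances, and its order parameter is a single measure on an interval, as for spherical spin glasses [9]. We know of no earlier exact formula for these moments with general row lengths.

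### 4.2 Notation and first contribution

Fix a field $\mathbb F$ and a probability law on $\mathbb F\setminus\{0\}$. A random *$k$-row* on $n$ columns is $\gamma_1e_{j_1}+\dots+\gamma_ke_{j_k}$. The indices are uniform, the coefficients have the given law, and all are independent. As in [10], a mixture is described by a series
$$\xi(w)=\sum_{k\ge0}\lambda_kw^k,\qquad\lambda_k\ge0,\qquad\xi'(1)<\infty .$$
The matrix $A_n$ has $M_k\sim\mathrm{Poi}(\lambda_kn)$ random $k$-rows, independently for each $k$. Let $D(A)$ be the number of rows of $A$ minus its rank. Over $\mathbb F_2$, a system with matrix $A$ and uniform right-hand side is satisfiable with probability $2^{-D(A)}$.

For $0<a<1$ and a probability measure $\nu$ on $[0,1]$, define
$$T_\nu(s)=s-(1-a)\int\min\{s,\xi'(w)\}\,\nu(dw),\qquad Z_\nu=\int_0^\infty e^{-T_\nu(s)}\,ds,$$
$$\mathcal P_\xi(\nu)=(1-a)\int\bigl[\xi(w)+(1-w)\xi'(w)\bigr]\nu(dw)-\log Z_\nu .$$
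This functional is weakly continuous, so it attains its maximum.

**Theorem 4.1 (Variational formula).** *For every field, coefficient law, mixture $\xi$ and $0<a<1$,*
$$\lim_{n\to\infty}-\frac1n\log\mathbb E\,a^{D(A_n)}=\max_\nu\mathcal P_\xi(\nu).$$

## 5 Soft Constraints

We treat two models at once.

- In the *linear model*, $X=a^{D(A_n)}$ and the *sites* are the $n$ columns.
- In the *clause model* there are $M_k\sim\mathrm{Poi}(\lambda_kn)$ clauses of $k$ independent uniform literals, and $X$ is the indicator of satisfiability. The sites are the $2n$ literals, and we put $a=0$.

Write $f_n(\xi)=-\frac1n\log\mathbb EX$ and $\widetilde{\mathbb E}Y=\mathbb E[XY]/\mathbb EX$. Differentiating the Poisson weights gives $0\le\partial f_n/\partial\lambda_k\le1$. Hence
$$f_n\ \text{is 1-Lipschitz in }(\lambda_k)\in\ell^1.\tag{5.1}$$

A *soft constraint* is a site together with a weight $\omega\in[a,1]$. We extend $X$ to systems with soft constraints, and give each site a level $r_j\in[a,1]$.

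In the linear model, let $A_t$ be $A$ with a row $e_j$ appended for every soft constraint $(j,\omega)$ with $\omega\le t$. Set
$$X=\exp\Bigl(-\int_a^1D(A_t)\,\frac{dt}t\Bigr).$$
Let $r_j$ be the least $t$ such that $e_j$ lies in the row space $V_t$ of $A_t$, or $1$ if there is none.

In the clause model, the value of a solution is the product of the weights of the soft literals that it falsifies. Let $X$ be the largest value, or $0$ if there is no solution. When $X>0$, let $r_jX$ be the largest value of a solution satisfying literal $j$, again $0$ if there is none.

The definitions give two rules in both models.

- **(S1)** Adding the soft constraint $(j,\omega)$ multiplies $X$ by $\max(\omega,r_j)$.
- **(S2)** Adding a row or clause on sites $j_1,\dots,j_k$ multiplies $X$ by at most $\max(a,r_{j_1},\dots,r_{j_k})$.

Let $U(t)$ be the fraction of sites with $r_j\le t$. On uniform sites, the two factors have means $1-\int_\omega^1U\,dt$ and $1-\int_a^1U^k\,dt$.

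A *trial* is a nondecreasing right-continuous function $q:[a,1)\to[0,1]$. Consider one variable carrying only soft constraints, on uniform sites. Let their weights form a Poisson process with mean $\xi'(q(t))$ on $[a,t]$, and let $G(q)$ be the resulting mean of $X$. Put
$$\theta(w)=w\xi'(w)-\xi(w),\qquad\mathcal Q_\xi(q)=-\log G(q)-\int_a^1\theta(q(t))\,dt .$$

**Lemma 5.1.** *In both models, $f_n(\xi)\ge\mathcal Q_\xi(q)$ for every $n$ and every trial $q$.*

*Proof.* We interpolate in the manner of [12, 13, 16]. For $\kappa\in[0,1]$, use the mixture $\kappa\xi$, and give each variable soft constraints at $1-\kappa$ times the intensity above. By (S1) and (S2),
$$\frac1n\frac{d}{d\kappa}\log\mathbb EX\le-\widetilde{\mathbb E}\int_a^1\bigl[\xi(U)-\xi'(q)U\bigr]dt\le\int_a^1\theta(q)\,dt .$$
The second inequality is convexity of $\xi$. At $\kappa=0$ we have $\mathbb EX=G(q)^n$. Integrate over $\kappa$. ∎

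**Lemma 5.2.** *In the linear model, $\mathcal Q_\xi(q)=\mathcal P_\xi(\nu)$, where $\nu$ is the law of $q(t)$ for $t$ uniform on $[a,1)$.*

*Proof.* For one column, $X$ is the product of all weights except the smallest. Generate the weights as the values of the nondecreasing function $T_\nu'$ at the points of a unit Poisson process on $(0,\infty)$. Weights equal to $1$ have no effect. Conditioning on the first point gives
$$G(q)=\int_0^\infty e^{-s}\exp\Bigl(-\int_s^\infty(1-T_\nu')\Bigr)ds=Z_\nu\exp\Bigl(-(1-a)\int\xi'\,d\nu\Bigr).$$
Substitute this into $\mathcal Q_\xi$. ∎

For the reverse bound we need a pinning lemma under the reweighted law. Let $B$ be any random matrix on $n$ columns. Add $L$ soft constraints on independent uniform columns $j_1,\dots,j_L$, with weights $\omega_\ell=a+(1-a)\ell/L$. Reweight the joint law by $X$.

Now sample $p$ fresh uniform columns. Call $t\in[a,1)$ *bad* if the unit vector of some sample lies outside $V_t$, but inside the span of $V_t$ and the other samples.

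**Lemma 5.3.** *The expected Lebesgue measure of the bad set is at most $2p^2a^{-p}/L$.*

*Proof.* Let $w_\ell$ be the fraction of unit vectors in the span of $B$ and $e_{j_1},\dots,e_{j_\ell}$. Moving one soft constraint changes every $D(A_t)$ by at most one. It therefore changes $X$ by a factor in $[a,1/a]$.

Suppose $\ell+p\le L$. Under the reweighted law, given $B,j_1,\dots,j_\ell$, the law of the next $p$ columns is at least $a^p$ times the uniform law. So for $t\in[\omega_\ell,\omega_{\ell+1})$, a specified sample makes $t$ bad with probability at most $a^{-p}\,\widetilde{\mathbb E}(w_{\ell+p}-w_\ell)$.

These bounds sum over $\ell$ to at most $pa^{-p}$. The remaining values of $\ell$ contribute at most $p$. Multiply by the number $p$ of samples and by the interval length, which is at most $1/L$. ∎

*Proof of Theorem 4.1.* Let $\mathcal P^*=\max\mathcal P_\xi$. Lemmas 5.1 and 5.2 give $f_n\ge\mathcal P^*$.

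For the reverse bound we may assume that $\xi$ is a polynomial. Indeed, truncating $\xi$ changes $f_n$ little by (5.1), and changes $\mathcal P_\xi$ little uniformly in $\nu$. We may also assume $\lambda_0=0$, since zero rows add exactly $(1-a)\lambda_0$ to both sides.

Let $X_n$ be the weight of $A_n$ with the $L$ soft constraints of Lemma 5.3 added. Since $a^La^{D(A_n)}\le X_n\le a^{D(A_n)}$, it suffices to show that
$$\liminf_n\ \mathbb EX_{n+1}/\mathbb EX_n\ge e^{-\mathcal P^*}-O(1/L).\tag{5.2}$$
Let $B$ consist of the rows of $A_{n+1}$ that avoid column $n+1$. Give it the $L$ soft constraints on the first $n$ columns. Let $X_B$, $r_j$, $U$ and $\widetilde{\mathbb E}$ refer to this system.

*The system of size $n$.* We obtain $A_n$ from $B$ by adding a Poisson number of $k$-rows, of mean $(k-1)\lambda_k+O(1/n)$, for each $k$. Adding rows only lowers levels, so (S2) gives
$$\frac{\mathbb EX_n}{\mathbb EX_B}\le\widetilde{\mathbb E}\exp\Bigl(-\int_a^1\theta(U)\,dt\Bigr)+O(1/n).\tag{5.3}$$

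*The system of size $n+1$.* With probability $1-O(L/n)$, the soft constraints avoid the new column and no row uses it twice. Restrict to this event. For each $k$, a Poisson number of $k$-rows of mean $k\lambda_k+O(1/n)$ use the new column. Let $d$ be their total number.

Give each such row the weight $\max(a,r_j)$, maximized over its old columns $j$. Given the old system, these weights form a Poisson process with mean $\xi'(U(t))+O(1/n)$ on $[a,t]$. Let $d_t$ be the number of weights at most $t$.

Apply Lemma 5.3 to all the old positions of the new rows. If $t$ is not bad, the sampled unit vectors outside $V_t$ are linearly independent modulo $V_t$. Each new row of weight greater than $t$ contains one of them, so it takes part in no new dependency. Each other new row is a nonzero multiple of $e_{n+1}$ modulo $V_t$. Hence $D(A_t)$ increases by exactly $(d_t-1)_+$. At a bad $t$ it increases by at most $d$.

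Thus $X_B$ is multiplied by at least the product of all the new weights except the smallest, minus $d/a$ times the measure of the bad set. The number of old positions is $O(d)$, and $d$ has all exponential moments. Lemma 5.3 therefore gives
$$\frac{\mathbb EX_{n+1}}{\mathbb EX_B}\ge\widetilde{\mathbb E}\,G(U)-O(1/L)-O(L/n).\tag{5.4}$$

Every realization of $U$ is a trial. By Lemma 5.2,
$$G(U)\ge e^{-\mathcal P^*}\exp\Bigl(-\int_a^1\theta(U)\,dt\Bigr).$$
The last exponential is at least $e^{-\theta(1)}$. Dividing (5.4) by (5.3) proves (5.2). ∎

## 6 The Maximizer and the Overlap

Assume from now on that $\lambda_k>0$ for some $k\ge2$. Let $S$ have density $e^{-T_\nu}/Z_\nu$ on $(0,\infty)$, and put
$$\Gamma(w)=\xi(w)+(1-w)\xi'(w)-\mathbb E\min\{S,\xi'(w)\},\qquad W(w)=\mathbb P(S\le\xi'(w)).$$
Then
$$\Gamma'(w)=\xi''(w)\bigl(W(w)-w\bigr)\qquad(0<w<1).\tag{6.1}$$

**Lemma 6.1.** *$\mathcal P_\xi$ has a unique maximizer. A measure $\nu$ is the maximizer if and only if it is supported on the global maxima of its own $\Gamma$. In that case $W(w)=w$ on the support, and with $\nu$ held fixed,*
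$$\partial_{\lambda_k}\mathcal P_\xi(\nu)=(1-a)\int w^k\,d\nu .$$

*Proof.* The map $\nu\mapsto T_\nu$ is affine and injective, and $T_\nu(0)=0$. Hölder's inequality thus makes $\mathcal P_\xi$ strictly concave. Its derivative at $\nu$ towards $\hat\nu$ is $(1-a)\int\Gamma\,d(\hat\nu-\nu)$, which gives the criterion.

By (6.1), an interior maximum of $\Gamma$ has $W(w)=w$. The point $1$ is not a maximum because $W(1)<1$. The point $0$ can be one only if $W(0)=0$. Finally,
$$\partial_{\lambda_k}\mathcal P_\xi(\nu)=(1-a)\int\bigl[w^k+kw^{k-1}(W(w)-w)\bigr]d\nu .\qquad∎$$

**Lemma 6.2.** *In either model, suppose that $f_n(\xi)\to\mathcal Q_\xi(q)$ and that $\partial_k=\partial_{\lambda_k}\mathcal Q_\xi(q)$ exists. Under the reweighted law,*
$$M_k/n\to\lambda_k(1-\partial_k),$$
*with exponentially small deviation probabilities and convergence of moments. The coefficients may be perturbed by $o(1)$ in $\ell^1$.*

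*Proof.* Let $\hat\xi$ be $\xi$ with $\lambda_k$ replaced by $\lambda_ke^t$. By Lemma 5.1 and (5.1),
$$\tfrac1n\log\widetilde{\mathbb E}e^{tM_k}=\lambda_k(e^t-1)+f_n(\xi)-f_n(\hat\xi)\le t\lambda_k(1-\partial_k)+o(t)+o_n(1).$$
Apply Chernoff's bound with small $t$ of each sign. ∎

Now take $\mathbb F=\mathbb F_2$ and $a=\frac12$. The reweighted law is the law of the matrix given that the system is satisfiable. The *overlap* of two independent uniform solutions $\tau,\tau'$ is
$$R=\frac1n\sum_j(-1)^{\tau_j+\tau_j'},$$
and $\langle\cdot\rangle$ denotes the average over them. Since $\tau+\tau'$ is uniform in the kernel, a fresh $k$-row lies in the row space with probability $\langle R^k\rangle$.

**Theorem 6.3.** *Suppose $\lambda_k>0$ for all large $k$. Conditioned on satisfiability, $R$ converges in law to the maximizer $\nu$.*

*Proof.* The Poisson insertion formula gives $\widetilde{\mathbb E}M_k=\lambda_kn\bigl(1-\frac12\widetilde{\mathbb E}\langle R^k\rangle\bigr)$. Theorem 4.1 and Lemmas 6.1 and 6.2 then give $\widetilde{\mathbb E}\langle R^k\rangle\to\int w^k\,d\nu$ for all large $k$. These moments determine a measure on $[-1,1]$ away from $0$, and the total mass determines the rest. ∎

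**Corollary 6.4 (Continuous overlap law).** *Let $\xi(0)=\xi'(0)=0$ and $\xi''(w)=16/(13-8w-4w^2)$. Conditioned on satisfiability, the overlap converges in law to*
$$\nu=\tfrac12\,\mathrm{Unif}[0,\tfrac12]+\tfrac12\,\delta_{1/2}.$$

*Proof.* All $\lambda_k$ with $k\ge2$ are positive, and the radius of convergence exceeds $1$. Put $g=1/\xi''$. For $w<\frac12$ we have $T_\nu'(\xi'(w))=(1+w)/2=-g'(w)$. Hence $e^{-T_\nu(\xi'(w))}=g(w)/g(0)$. Since $g(\frac12)=\frac12$, this gives $Z_\nu=1/g(0)$ and $W(w)=w$ on $[0,\frac12]$.

For $w>\frac12$ we have $g(w)>1-w$, so
$$1-W(w)=\tfrac12\exp\Bigl(-\int_{1/2}^w\frac{dy}{g(y)}\Bigr)>1-w .$$
By (6.1), $\Gamma$ is constant on $[0,\frac12]$ and then decreases. Apply Lemma 6.1 and Theorem 6.3. ∎

## 7 Applications to Phase Transitions in CSPs

### 7.1 Introduction

For $K$-SAT at $x=0$, Altarelli, Monasson and Zamponi [2] obtained the nontrivial branch of $\Phi$ by the replica method. They also examined noninteger fields, which correspond to our soft constraints. The bound $\underline I\ge\Phi$ is of the type found in [12, 16], and we claim no novelty for it. The threshold bound that it gives is weaker than the current one for 3-SAT [21].

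Chao and Franco [5] analysed the unit clause algorithm, and Cocco and Monasson [7] studied its large deviations by physics methods. For $K$-SAT, $z^*$ is within a factor $1-2^{-K}$ of that algorithm's threshold $\frac{2^{K-1}}K\bigl(\frac{K-1}{K-2}\bigr)^{K-2}$. A related threshold governs decimation in XORSAT [6, 18]. There the assigned values come from a solution, whereas ours are fixed in advance.

### 7.2 Passage to a fixed number of constraints

Give the instance $\mathrm{Poi}(\lambda N)$ constraints, substitute the preassigned values, and discard the satisfied clauses. On the $n=N-i$ free variables we obtain, up to $o(1)$ in the coefficients,
$$\xi(w)=\frac\lambda{1-x}\bigl(x+(1-x)w\bigr)^K\ \ (\text{XORSAT}),\qquad\xi(w)=\frac\lambda{1-x}\Bigl(\frac x2+(1-x)w\Bigr)^K\ \ (\text{SAT}).\tag{7.1}$$
For XORSAT, $a=\frac12$. Let $J(z,\lambda)=\lambda-z+z\log(z/\lambda)$.

**Lemma 7.1.** *For every $\lambda>0$ and every trial $q$,*
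$$\underline I(x,z)\ge(1-x)\mathcal Q_\xi(q)-J(z,\lambda).$$
*Suppose that the hypotheses of Lemma 6.2 hold for all $k$ and that $z=\lambda-(1-x)\sum_k\lambda_k\partial_k$. Then $I(x,z)$ exists and equals the right side. Moreover, $M_k/n\to\lambda_k(1-\partial_k)$ in probability for the instance with $m$ constraints conditioned on satisfiability.*

*Proof.* We have $\mathbb EX=\sum_{m'}\mathbb P(\mathrm{Poi}(\lambda N)=m')P(i,m')$. Keeping only $m'=m$ and using Lemma 5.1 proves the inequality.

Under the further hypotheses, Lemma 6.2 shows that the total number of constraints is $zN+o(N)$ under the reweighted law. Here the discarded clauses form an independent Poisson count. So some term with $m'=zN+o(N)$ carries a fraction $e^{-o(N)}$ of the sum. Consecutive terms have bounded ratio, so the term $m'=m$ does too. This gives equality. Conditioning on an event of probability $e^{-o(N)}$ preserves exponential concentration. ∎

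### 7.3 $K$-XORSAT

For $\lambda>0$, $x\le v_1\le v_2\le1$ and $\vartheta\in[0,1]$, put
$$\pi=\vartheta\delta_{v_1}+(1-\vartheta)\delta_{v_2},\qquad s_j=\lambda Kv_j^{K-1},\qquad b=\tfrac{1+\vartheta}2,$$
$$Z=2\bigl(1-e^{-s_1/2}\bigr)+e^{-s_1/2}\,\frac{1-(1-b)e^{-b(s_2-s_1)}}b .$$

**Theorem 7.2.** *For $K$-XORSAT and all $0\le x<1$, $z>0$,*
$$I(x,z)=\max_{\lambda,v_1,v_2,\vartheta}\Bigl\{\frac\lambda2\int\bigl[v^K+K(1-v)v^{K-1}\bigr]\pi(dv)-(1-x)\log Z-J(z,\lambda)\Bigr\}.$$
*If $x>0$, let $v_N$ be the backbone density conditioned on satisfiability. Then for any maximizer,*
$$\mathbb Ev_N\to\int v\,d\pi,\qquad\operatorname{Var}v_N\to\tfrac23\operatorname{Var}\pi .$$
*In particular, for $x>0$ the PDE is exact if and only if $\operatorname{Var}v_N\to0$.*

*Proof.* Maximize $(1-x)\mathcal P_\xi(\nu)-J(z,\lambda)$ jointly over $\lambda$ and $\nu$. The maximum exists because $(1-x)\mathcal P_\xi\le(1-x)f_n\le\lambda/2$. At a maximizer, stationarity in $\lambda$ is exactly the condition on $z$ in Lemma 7.1. By Theorem 4.1 and Lemma 6.1, the maximum is therefore $I(x,z)$.

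*At most two atoms.* As a function of $s=\xi'(w)$, the derivative $W'(w)$ is proportional to $s^{(K-2)/(K-1)}e^{-T_\nu(s)}$. This is strictly log-concave, since $T_\nu$ is convex. So $W'=1$ at most twice, and $W(w)-w$ has at most three zeros.

Every support point of $\nu$ is a zero. By (6.1), another zero lies between any two support points. Hence $\nu$ has at most two atoms. The substitution $v=x+(1-x)w$ turns $\nu$ into $\pi$ and gives the formula.

*The backbone.* Let $x>0$, so that $\lambda_0,\lambda_1,\lambda_2>0$. Write $\mu_k=\int w^kd\nu$. Let $\widetilde{\mathbb E}_m$ refer to $m$ equations conditioned on satisfiability, and let $p_k$ be the probability that an equation has $k$ free positions. Let $\Delta_{k,\ell}$ be the increase in $D$ caused by $\ell$ fresh $k$-rows. With $(\cdot)_\ell$ the falling factorial, exchangeability of the equations gives
$$P(i,m+\ell)\,\widetilde{\mathbb E}_{m+\ell}(M_k)_\ell=(m+\ell)_\ell\,p_k^\ell\,P(i,m)\,\widetilde{\mathbb E}_m2^{-\Delta_{k,\ell}} .$$
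Divide by the same identity for $k=0$, where $\Delta_{0,\ell}=\ell$. Lemmas 7.1 and 6.1 give
$$\widetilde{\mathbb E}_m2^{-\Delta_{k,\ell}}\to(1-\mu_k/2)^\ell .\tag{7.2}$$
The backbone density among the free variables is $w_n=\langle R\rangle$. Taking $\ell=1$ in (7.2) shows that $\widetilde{\mathbb E}_mw_n\to\mu_1$ and $\widetilde{\mathbb E}_m\langle R^2\rangle\to\mu_2$.

For two fresh unit rows $e,e'$ and row space $V$, a check of cases gives
$$4\cdot2^{-\Delta_{1,2}}=4-2\bigl(\mathbf 1_{e\in V}+\mathbf 1_{e'\in V}+\mathbf 1_{e+e'\in V}\bigr)+3\,\mathbf 1_{e,e'\in V}.$$
Take expectations and use (7.2). This yields $3\,\widetilde{\mathbb E}_mw_n^2\to\mu_1^2+2\mu_2$, which is the variance formula.

Finally, for $\pi=\delta_v$ and $\lambda=z/(1-v^K/2)$ the objective equals $\Phi(x,z;v)$. By Lemma 6.1, any maximizer with $\pi=\delta_v$ has this value of $\lambda$. So the PDE is exact precisely when a point mass is a maximizer. ∎

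### 7.4 The range of the PDE

Let $v^*\in(0,1)$ maximize $\rho_z$; it does not depend on $z$. Put $x^*=x_{z^*}(v^*)$.

**Theorem 7.3.** *For $K$-SAT and for $K$-XORSAT, with $K\ge3$, the following hold.*

1. *$\underline I(x,z)\ge\Phi(x,z)$ everywhere.*
2. *If $z\le z^*$, then $I(x,z)=\Phi(x,z)$ for all $0\le x<1$.*
3. *If $0<x<1$ and a maximizer $v$ of $\Phi(x,z;\cdot)$ has $\rho_z(v)>1$, then $\underline I(x,z)>\Phi(x,z)$.*
4. *$\Phi$ is analytic near $(x^*,z^*)$. For every $z>z^*$ close enough to $z^*$, we have $\underline I(x,z)>\Phi(x,z)$ on an open interval of $x$ around $x_z(v^*)$.*

**Remarks.**

- For $K=3$, formula (1.2) gives $z^*\approx2.623$ for SAT and $z^*\approx0.617$ for XORSAT.
- Part 4 shows that smoothness of the PDE solution, the condition used in [14], does not guarantee that it is exact.
- By Theorem 7.2, the XORSAT backbone is not concentrated at the points in part 4.

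*Proof.* Fix $v_0=x+(1-x)w$ with $0\le w\le1$, and take $\lambda=z/(1-cv_0^K)$. For $y\in[0,1]$ and $v=x+(1-x)y$, define
$$\eta(y)=\frac{c\lambda v^K}{1-x},\qquad\sigma(y)=\eta'(y),\qquad p(y)=1-e^{-\sigma(y)} .$$
Thus $\eta(y)$ is $\xi(y/2)$ for SAT and $\xi(y)/2$ for XORSAT, and $\sigma(w)=h_z(v_0)$. Use the constant trial $w/2$ for SAT and $w$ for XORSAT. In both cases its value is
$$\mathcal Q=\eta(w)+(1-w)\sigma(w)-\log\bigl(2-e^{-\sigma(w)}\bigr),\tag{7.3}$$
and $(1-x)\mathcal Q-J(z,\lambda)=\Phi(x,z;v_0)$. Lemma 7.1 proves part 1.

Now let $0<x<1$. We have $x_z(v)<v$ on $(0,1)$ and $x_z(1)=1$. So by (1.1), every maximizer solves $x_z(v_0)=x$, and every solution has $0<w<1$. For a solution,
$$1-w=\frac{e^{-\sigma(w)}}{2-e^{-\sigma(w)}},\qquad p(w)=\frac w{2-w}.\tag{7.4}$$
The derivative of (7.3) in $\sigma(w)$ then vanishes. Hence $(1-x)\sum_k\lambda_k\partial_k=c\lambda v_0^K$, and the condition on $z$ in Lemma 7.1 holds. Also,
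$$2(1-y)\sigma'(y)=\rho_z(v)\,\frac{1-cv^K}{1-cv_0^K}.\tag{7.5}$$

*Part 2.* By continuity we may assume $x>0$ and $z<z^*$. We show that $I(x,z)=\Phi(x,z;v_0)$ for *every* solution $v_0$. By Lemma 7.1 it is enough to show $f_n(\xi)\to\mathcal Q$.

From (7.5),
$$2(1-y)\sigma'(y)\le z/z^*<1\qquad(w\le y\le1).\tag{7.6}$$
For $y<w$, convexity and $c\le\frac12$ give
$$2c(1-v)\frac{v_0^K-v^K}{v_0-v}\le2c(1-v^K)\le1-cv^K .$$
Rearranged, this says
$$\frac{2-w-y}{2(1-y)}\le\frac{1-cv_0^K}{1-cv^K}.$$
With (7.5) we get $(2-w-y)\sigma'(y)\le1$. So $(2-w-y)e^{\sigma(y)}$ is nonincreasing on $[0,w]$. By (7.4) it equals $2-w$ at $y=w$. Therefore
$$p(y)/p(w)\ge y/w\qquad(0\le y\le w).\tag{7.7}$$

For XORSAT take $\nu=\delta_w$. By (7.4),
$$W(y)=w\,\frac{p(y)}{p(w)}\quad(y\le w),\qquad1-W(y)=(1-w)e^{-2(\sigma(y)-\sigma(w))}\quad(y\ge w).\tag{7.8}$$
Inequalities (7.7) and (7.6) give $W(y)\ge y$ to the left of $w$ and $W(y)\le y$ to the right. So $w$ maximizes $\Gamma$. Lemma 6.1 and Theorem 4.1 give $f_n\to\mathcal Q$. For SAT, Appendix A derives the same conclusion from (7.4), (7.6) and (7.7).

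*Part 3.* By (7.5), the hypothesis reads $2(1-w)\sigma'(w)>1$. It suffices to find a trial that is better than the constant one.

For XORSAT, (7.8) gives $W(y)>y$ just to the right of $w$. So $\delta_w$ does not maximize $\mathcal P_\xi$.

For SAT, let $q=w/2$ on $[0,\omega)$ and $q=w_1/2$ on $[\omega,1)$, where $w_1>w$. Put $\delta=\sigma(w_1)-\sigma(w)$, and let $Y,Y'$ be independent $\mathrm{Poi}(\delta)$ variables. Writing $\sigma$ for $\sigma(w)$, we have
$$G(q)=2e^{-\sigma}(1-e^{-\sigma})\,\mathbb E\omega^{Y}+e^{-2\sigma}\,\mathbb E\omega^{\min(Y,Y')} .$$
By (7.4), the derivative of $\mathcal Q_\xi(q)$ with respect to $1-\omega$, at $\omega=1$, is
$$w\delta+(1-w)\,\mathbb E\min(Y,Y')-\int_w^{w_1}y\,\sigma'(y)\,dy=\Bigl(1-w-\frac1{2\sigma'(w)}\Bigr)\delta^2+O(\delta^3).$$
This is positive for small $\delta$.

*Part 4.* Appendix B shows that $0<x^*<1$, that $\Phi$ is analytic near $(x^*,z^*)$, and that $v^*$ is the maximizer at $(x_z(v^*),z)$ for $z$ near $z^*$. Since $\rho_z(v^*)=z/z^*$, part 3 applies when $z>z^*$. The strict inequality extends to nearby $x$ by continuity. ∎

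## Appendix A. The lower bound for $K$-SAT

Assume $x>0$, (7.4), (7.6) and (7.7). By Lemma 5.1, it remains to prove $\mathbb EX\ge e^{-n\mathcal Q-o(n)}$.

Fix a partial assignment $\tau$ of $n_0=\lfloor wn\rfloor$ variables. We count literals in a clause by position. Consider four events.

1. No clause has all its positions false under $\tau$.
2. No clause has one unassigned position and all others false.
3. Starting from the empty assignment, unit propagation derives all of $\tau$ using the clauses with one true position and all others false.
4. The clauses with no true position and at least two unassigned positions can be satisfied by extending $\tau$.

These events involve disjoint sets of possible clauses, so they are independent. Together they imply satisfiability.

Two different assignments $\tau,\tau'$ of size $n_0$ cannot both satisfy events 1–3. Indeed, follow the derivation of $\tau$. By induction, events 1 and 2 for $\tau'$ force each derived literal to be true under $\tau'$.

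**Events 1 and 2** together have probability $\exp\bigl(-n\eta(w)-2n(1-w)\sigma(w)+o(n)\bigr)$.

**Event 3.** We use the threshold construction for epidemics [20]. Process the derived variables one at a time. For a variable not yet processed, the number of clauses forcing it after $j$ steps is Poisson with mean $\sigma(j/n)$. The increments are independent across variables and steps, whatever the order of processing.

We may therefore give the $n_0$ variables independent forcing times with distribution function $j\mapsto p(j/n)$. Event 3 holds if more than $j$ variables are forced by step $j$, for every $j<n_0$.

Fix a small $\varepsilon>0$. Require $\ell=\lceil\varepsilon n\rceil$ specified variables to be forced at step $0$, and all the others by step $j_1=\lfloor(w-\varepsilon)n\rfloor$. Since $p(0)>0$, this has probability at least $p(w)^{n_0}e^{-O(\varepsilon n)}$.

Condition on this requirement. By (7.7) and uniform convergence of empirical distribution functions, with high probability the number forced by each step $j\le j_1$ is at least
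$$\ell+(n_0-\ell)\frac j{wn}-o(n)\ge j+\varepsilon^2n-o(n)>j .$$
After step $j_1$ all variables are forced. So event 3 has probability at least $p(w)^{n_0}e^{-o(n)}$.

**Event 4.** The remaining formula is a Poisson mixture on $n'=n-n_0$ variables, with no empty or unit clauses. Up to $o(1)$, its analogue of $\sigma$ is $\bar\sigma(y)=\sigma(w+(1-w)y)-\sigma(w)$. By (7.6), $2(1-y)\bar\sigma'(y)\le\rho$ for a constant $\rho<1$.

Run the unit clause algorithm, ignoring violated clauses. At each step it satisfies a pending unit clause if there is one, and otherwise sets the first unassigned variable to true. Step $j$ creates, for each unassigned literal, an independent Poisson number of unit clauses with mean
$$\delta_j=\bar\sigma(j/n')-\bar\sigma((j-1)/n')=O(1/n).$$
We have $2(n'-j)\delta_j\le\rho$. The number $Q_j$ of pending unit clauses is thus dominated by a queue with $\mathrm{Poi}(\rho)$ arrivals and one departure per step. Hence $\mathbb EQ_j=O(1)$.

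A violated clause is of one of two kinds. It may repeat its last assigned variable, and the expected number of such violated clauses is $O(1)$. Otherwise it was pending together with an opposite unit clause. The expected number of such pairs is at most
$$\sum_j\bigl(\delta_j\,\mathbb EQ_{j-1}+n'\delta_j^2\bigr)=O(1).$$
So for some constant $C$, with probability at least $\frac12$, deleting at most $C$ clauses leaves a satisfiable formula.

By the Poisson insertion formula, the expected number of $d$-sets of clauses whose deletion leaves a satisfiable formula is $O(n^d)$ times the probability of event 4. That probability is therefore at least $\Omega(n^{-C})$.

**Conclusion.** Sum over the $\binom n{n_0}2^{n_0}$ choices of $\tau$. By (7.4) and Stirling's formula,
$$\binom n{n_0}\bigl(2p(w)\bigr)^{n_0}e^{-(n-n_0)\sigma(w)}=\bigl(2-e^{-\sigma(w)}\bigr)^ne^{o(n)} .$$
The remaining factor is $e^{-n\eta(w)-n(1-w)\sigma(w)-o(n)}$. By (7.3), this proves the bound. ∎

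## Appendix B. The point $(x^*,z^*)$

**Nondegeneracy.** Take $v=v^*$, $z=z^*$ and $h=h_z(v)$. Put
$$B=Kv^{K-1}(1-v),\qquad t=\frac{cB}{1-cv^K}.$$
We have $B\le\frac49$, $v^K\le1-B$ and $c\le\frac12$. Hence $t\le B/(1+B)\le\frac4{13}$.

The equations $\rho_z(v)=1$ and $\rho_z'(v)=0$ give
$$h=\frac v{2(K-1)(1-v)}=\frac{K-2}{2(K-1)(1-t)}<\frac{13}{18}.$$
It follows that $1/(1-v)\ge1+4h>2e^h-1$, so $x^*>0$. Also $x^*<v^*<1$. Differentiation gives
$$x_z'(v)=e^h\bigl(1-e^{-h}-2th\bigr)\ge he^h\Bigl(1-\frac{13}{36}-\frac8{13}\Bigr)>0 .$$

**Uniqueness.** Let $z<z^*$ be close to $z^*$, and let $x=x_z(v^*)\in(0,1)$. The proof of Theorem 7.3(2) shows that every solution of $x_z(v)=x$ is a global maximizer of $\Phi(x,z;\cdot)$.

Suppose there were two solutions. The minimum between them would also be attained at a solution, so $\Phi(x,z;\cdot)$ would be constant on an interval. This is impossible, since $x_z$ is analytic and nonconstant. As $x_z(0)=0$ and $x_z(1)=1$, the difference $x_z(v)-x$ therefore has the sign of $v-v^*$.

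Letting $z\uparrow z^*$ gives $(x_{z^*}(v)-x^*)(v-v^*)\ge0$ for all $v$. By (1.1) and analyticity, $v^*$ is the only maximizer at $(x^*,z^*)$.

By compactness, at nearby points $(x,z)$ all maximizers are close to $v^*$, where $x_z'>0$. The maximizer is thus unique, and it is analytic in $(x,z)$ by the implicit function theorem. It equals $v^*$ when $x=x_z(v^*)$. ∎
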